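# A Sharp Complexity Threshold for Overdetermined Monotone Nonlinear Equations with an Unknown Pairing

Claude

*Autonomous unpublished manuscript*

**Abstract:** Monotonicity of a system of $m\ge n$ equations in $n$ unknowns needs a matrix that pairs the equations with the unknowns. We study the number of function evaluations required when this matrix exists but is not known. The system is assumed to have a solution and to be Lipschitz continuous and strongly monotone with respect to the pairing, with condition number $\kappa$. For square systems a number polynomial in $n$ and $\kappa$ suffices. One additional equation produces a sharp threshold at $\kappa=\sqrt2$. For fixed $\kappa<\sqrt2$, a randomized method reaches relative residual $\varepsilon$ with $O(n+\log(1/\varepsilon))$ evaluations. For $\kappa>\sqrt2$, the randomized complexity is $(\kappa/\sqrt2)^{\Theta(n)}$, up to polynomial factors and an additive $O(\kappa^2\log(1/\varepsilon))$, and the lower bound holds even if derivatives are supplied. Deterministic derivative-free methods need exponentially many evaluations for every fixed $\kappa>1$, and we determine the order of their exponent as well.

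**Keywords:** monotone equations; overdetermined systems; derivative-free methods; evaluation complexity; lower bounds

**MSC:** 65H10; 65Y20; 90C56; 47H05

## 1. Introduction

We consider the system

$$F(x)=0,\qquad x\in E, \tag{1}$$

where $E\subseteq\mathbb R^n$ is closed and convex, $F:\mathbb R^n\to\mathbb R^m$, and $m\ge n\ge2$. Abubakar et al. [1] pose (1) for monotone $F$ and all $m\ge n$. Their Fletcher–Reeves projection method, which builds on [2,3], is meaningful only for $m=n$, since otherwise $F(x)-F(y)$ and $x-y$ lie in different spaces.

To speak of monotonicity for $m>n$ one needs a *pairing* $B\in\mathbb R^{m\times n}$. We normalize it by $\|B\|\le1$ and assume that, for some $0<\mu\le L$ and all $x,y\in\mathbb R^n$,

$$\langle F(x)-F(y),B(x-y)\rangle\ge\mu\|x-y\|^2,\qquad \|F(x)-F(y)\|\le L\|x-y\|. \tag{2}$$

We call $\kappa=L/\mu$ the condition number. If $B$ is known, then $B^TF$ is an ordinary strongly monotone map and the classical iteration of [4] applies. Here $B$ is not known. This happens, for example, when a monotone system and some further consistent equations are observed through an unknown orthogonal mixing of the outputs. We ask whether the existence of a pairing still makes (1) tractable.

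Earlier work treats neighboring questions. With a known pairing, even the Minty condition permits polynomial-time algorithms [5]. Fixed points of contractions in certain unknown norms can be computed in polynomial time [6,7]. These are the closest positive results, and they concern square systems. The hidden monotone problems of [8] involve an available nonlinear parametrization. For overdetermined systems, derivative-free Gauss–Newton methods guarantee approximate stationarity of $\|F\|^2$ [9]. Exponential lower bounds are classical for general Lipschitz problems [10,11], but they do not apply to the class (2). Sharp thresholds for the absence of spurious local minima are known in low-rank matrix recovery [12]. The threshold obtained here applies to all algorithms.

A method is given $E$, $L$, $\mu$ and a point $x_0$, and it may evaluate $F$ exactly anywhere in $\mathbb R^n$. It must return $x\in E$ with $\|F(x)\|\le\varepsilon\|F(x_0)\|$, where $0<\varepsilon\le1/2$. Let $Q_{\rm det}$ be the least number of evaluations with which a deterministic method does so for every solvable problem (1) satisfying (2). Let $Q_{\rm ran}$ be the corresponding number for randomized methods with success probability at least $2/3$. Throughout, $c$ and $C$ denote positive absolute constants.

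**Theorem 1.** *The following bounds hold.*

*(a) If $m\ge n$, $\kappa<\sqrt2$ and $\gamma=2\kappa^{-2}-1$, then*

$$Q_{\rm ran}\le C\gamma^{-2}\big(n\log(2/\gamma)+\log(1/\varepsilon)\big).$$

*(b) If $m>n$ and $\kappa\ge\sqrt2$, then*

$$\tfrac13(\kappa/\sqrt2)^{n/100}-1\le Q_{\rm ran}\le(n\kappa)^C(\kappa^2-1)^{n/2}+C\kappa^2\log(1/\varepsilon).$$

*The lower bound remains valid if each evaluation reveals the germ of $F$ at the query point, and hence all derivatives that exist there.*

*(c) If $m>n$, $\kappa\ge1$ and $\ell=\min\{\log^2\kappa,\log\kappa\}$, then*

$$e^{cn\ell}-2\le Q_{\rm det}\le(n\kappa)^Ce^{Cn\ell}+C\kappa^2\log(1/\varepsilon).$$

*(d) If $m=n$, then $Q_{\rm det}\le C\big(n\kappa^4\log(2\kappa)+\kappa^2\log(1/\varepsilon)\big)$.*

Since $\kappa^2-1\le(\kappa/\sqrt2)^4$, the exponents in (b) agree up to an absolute factor, uniformly down to the threshold. In particular, let $m>n$, fix $\varepsilon$, and let $\kappa$ depend on $n$. Then:

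- $Q_{\rm ran}$ is polynomial in $n$ if and only if $\kappa\le\sqrt2+O(n^{-1}\log n)$.
- $Q_{\rm det}$ is polynomial in $n$ if and only if $\kappa\le1+O(\sqrt{n^{-1}\log n})$.

For fixed $1<\kappa<\sqrt2$, randomization therefore reduces an exponential cost to a linear one. The upper bounds do not depend on $m$, and the lower bounds already hold for $m=n+1$ and $E=\mathbb R^n$. Part (d) is included for comparison and is in the spirit of [6,7].

We use several known tools: random smoothing [13,14], the perceptron argument [15], and adversarial choice of hidden directions [11]. Online learning of a matrix inside a solver for monotone equations appears in [16]. A different separation between deterministic and randomized nonsmooth methods is proved in [17].

Section 2 presents the algorithms and Section 3 proves the upper bounds. Section 4 constructs the test problems that give the lower bounds. Section 5 concludes.

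## 2. Algorithm

Norms are Euclidean or spectral, $\|\cdot\|_F$ is the Frobenius norm, and $P_E$ is the projection onto $E$. Multiplying $F$ by a constant does not change the task, so we take $L=1$ and $\mu=1/\kappa$. Our assumptions are:

- $(C_1)$ There is $x^*\in E$ with $F(x^*)=0$.
- $(C_2)$ The first inequality in (2) holds for some $B$ with $\|B\|\le1$.
- $(C_3)$ The map $F$ is $1$-Lipschitz.

They imply

$$\mu\|x-x^*\|\le\|F(x)\|\le\|x-x^*\|,\qquad \|F(P_Ex)\|\le\kappa\|F(x)\|. \tag{3}$$

For a unit vector $d$, every difference quotient $(F(y+td)-F(y))/t$, $t\ne0$, belongs to the closed convex set

$$\mathcal C(d)=\{u:\|u\|\le1,\ \langle u,Bd\rangle\ge\mu\}.$$

Decomposing $u,u'\in\mathcal C(d)$ along $Bd$ and its orthogonal complement gives

$$\langle u,u'\rangle\ge\mu^2-\sqrt{\|u\|^2-\mu^2}\,\sqrt{1-\mu^2}. \tag{4}$$

The right side is positive when $\kappa<\sqrt2$. This is the source of the threshold.

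**Lemma 1** (standard facts; see [18,19]).

1. *The unit ball and the unit sphere of $\mathbb R^k$ have $\zeta$-nets with at most $(1+2/\zeta)^k$ points.*
2. *If $g$ is standard Gaussian and $f$ is $K$-Lipschitz, then $\Pr\{f(g)>\mathbb Ef(g)+K\lambda\}\le e^{-\lambda^2/2}$ for $\lambda>0$. If $g\in\mathbb R^N$ and $0<t<1$, then $\Pr\{|\|g\|^2/N-1|>t\}\le2e^{-Nt^2/8}$.*
3. *Let $e$ be uniform on the unit sphere of $\mathbb R^n$ and let $w$ be a unit vector. Then $\Pr\{|\langle e,w\rangle|\ge s\}\le2e^{-ns^2/2}$ for $s\ge0$. For $0<\alpha\le\pi/2$,*

$$\frac{\sin^{n-1}\alpha}{\pi n}\le\Pr\{\angle(e,w)\le\alpha\}\le\frac{\sin^{n-1}\alpha}{2}.$$

The last two inequalities follow by substituting $\sin t=z\sin\alpha$ in $\int_0^\alpha\sin^{n-2}t\,dt$.

The first algorithm is intended for $\kappa<\sqrt2$. It samples a pairing once.

> **Algorithm 1: Sampled pairing.**
>
> **Step 0.** Set $\gamma=2\mu^2-1$ and choose $N$.
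>
> **Step 1.** Draw independent standard Gaussian vectors $g_1,\dots,g_N\in\mathbb R^n$ and form
> $$A=\frac1N\sum_{i=1}^Nw(g_i)g_i^T,\qquad w(g)=\frac{F(x_0+g)-F(x_0-g)}2. \tag{5}$$
> **Step 2.** Iterate $x_{k+1}=P_E\big[x_k-\tfrac\gamma8A^TF(x_k)\big]$.

The second algorithm works for every $\kappa$. It uses a *halving routine*, which turns a point $x$ into a point $x'$ with $\|F(x')\|\le\|F(x)\|/2$. Let $\Pi$ be the Frobenius projection onto $\{A:\|A\|\le1\}$.

> **Algorithm 2: Learned pairing.**
>
> **Step 0.** Set $x=x_0$ and $A=0\in\mathbb R^{m\times n}$.
>
> **Step 1.** If $\|F(x)\|\le\mu\varepsilon\|F(x_0)\|$, return $P_Ex$.
>
> **Step 2.** Put $g=A^TF(x)$. If $\|g\|\ge\mu\|F(x)\|/8$, set $z=x-\mu g/2$. Otherwise the iteration *stalls*, and $z$ is chosen as follows.
> - If $m=n$, set $z=x+d$, where the unit vector $d$ minimizes $\|Ad\|$.
> - If $m>n$, halve repeatedly from $x$ to obtain $z$ with $\|F(z)\|\le\mu\|F(x)\|/8$.
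>
> **Step 3.** Put $d=(z-x)/\|z-x\|$ and $u=(F(z)-F(x))/\|z-x\|$. If $\langle u,Ad\rangle>\mu/2$, accept $x:=z$. Otherwise keep $x$ and update $A:=\Pi(A+\mu ud^T/2)$. Go to Step 1.

**Remark 1.** A stall shows that $A^T$ nearly annihilates a vector. For a square matrix, this yields a direction that $A$ nearly annihilates. For a tall matrix it yields nothing. This is the only point at which the two cases differ.

## 3. Convergence Analysis

### 3.1. Below the Threshold

We analyze (5) under a more general hypothesis, which allows ill-conditioned variables. Suppose that, for some invertible $T$, some $B$ with $\|B\|\le1$, and all $x,y$,

$$\|F(x)-F(y)\|\le\|T(x-y)\|,\qquad\langle F(x)-F(y),BT(x-y)\rangle\ge\mu\|T(x-y)\|^2. \tag{6}$$

Assumptions $(C_2)$ and $(C_3)$ are the case $T=I$.

**Lemma 2.** *Assume (6). Let $\theta,p\in(0,1)$ and $N\ge C\theta^{-2}(n\log(2/\theta)+\log(1/p))$. With probability at least $1-p$, the matrix (5) satisfies*

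$$\mu^2\|Td\|^2-2\theta\|T\|^2\le\|Ad\|^2\le\|Td\|^2+\theta\|T\|^2, \tag{7}$$

$$\langle u,Ad\rangle\ge(2\mu^2-1)\|Td\|^2-3\theta\|T\|^2 \tag{8}$$

*for every unit vector $d$ and every difference quotient $u$ of $F$ in direction $d$.*

**Proof.** Scale $F$ and $T$ so that $\|T\|=1$, and put $\zeta=\theta/20$. Difference quotients in direction $d$ lie in the closed convex set

$$\mathcal C_T(d)=\{u:\|u\|\le\|Td\|,\ \langle u,BTd\rangle\ge\mu\|Td\|^2\}.$$

Fix $d$ and write $g_i=s_id+h_i$ with $h_i\perp d$. Then $Ad=N^{-1}\sum_is_iw(s_id+h_i)$. Condition on $s=(s_1,\dots,s_N)$. By the symmetry of $h_i$,

$$\mathbb E\,w(s_id+h_i)=\tfrac12\mathbb E\big[F(x_0+h_i+s_id)-F(x_0+h_i-s_id)\big]\in s_i\,\mathcal C_T(d).$$

Hence the conditional mean $\bar u$ of $Ad$ lies in $(\|s\|^2/N)\,\mathcal C_T(d)$.

The map $w$ is $1$-Lipschitz. So $Ad$ is a $(\|s\|/N)$-Lipschitz function of $(h_1,\dots,h_N)$, and by independence $\mathbb E\|Ad-\bar u\|^2\le n\|s\|^2/N^2$. Apply Lemma 1(2) with $t=\zeta/2$ and $\lambda=\zeta\sqrt{N/32}$. For $N\ge32n/\zeta^2$ we obtain

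$$\Pr\{\operatorname{dist}(Ad,\mathcal C_T(d))>\zeta\}\le3e^{-N\zeta^2/64}.$$

By a union bound, with probability at least $1-p$ the distance is at most $\zeta$ at every point of a $\zeta$-net of the sphere. On this event $\|A\|\le(1+\zeta)/(1-\zeta)\le2$, and on the net

$$\|Ad\|^2-\|Td\|^2\le3\zeta,\qquad\langle Ad,BTd\rangle-\mu\|Td\|^2\ge-\zeta.$$

Both left sides are quadratic forms of norm at most $4$. They change by at most $8\zeta$ when $d$ moves by $\zeta$ on the sphere. Thus, for all unit $d$ and with $b=BTd$,

$$\|Ad\|^2\le\|Td\|^2+\theta,\qquad\langle Ad,b\rangle\ge\mu\|Td\|^2-\theta.$$

Expanding $\|Ad-\mu b\|^2\ge0$ gives the remaining half of (7). Expanding $\|u+Ad-2\mu b\|^2\ge0$ gives

$$\langle u,Ad\rangle\ge2\mu\langle u+Ad,b\rangle-2\mu^2\|b\|^2-\tfrac12\|u\|^2-\tfrac12\|Ad\|^2,$$

which implies (8). □

**Proof of Theorem 1(a).** Use Lemma 2 with $T=I$, $\theta=\gamma/6$ and $p=1/3$. On its event, $A^TF$ is $(\gamma/2)$-strongly monotone and $2$-Lipschitz, and it vanishes at $x^*$. Step 2 of Algorithm 1 therefore satisfies

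$$\|x_{k+1}-x^*\|^2\le(1-\gamma^2/16)\|x_k-x^*\|^2.$$

By (3), $C\gamma^{-2}\log(1/\varepsilon)$ iterations suffice. □

Once $A$ has been sampled successfully, methods for square monotone systems, such as that of [1], can be applied to $A^TF$. The next result shows that conditioning of the variables costs only logarithmic factors.

**Corollary 1.** *Fix $\mu>1/\sqrt2$. Assume $(C_1)$ and (6), with $B$ and $T$ unknown and a known bound $\|T\|\|T^{-1}\|\le\chi$. Then a randomized method solves the task with $O\big((n+\log\log4\chi)\log2\chi+\log(1/\varepsilon)\big)$ evaluations. The implied constant depends only on $\mu$.*

**Proof.** Sample $A$ with $\theta=1/68$ and put $M=A^TA+8\theta\|A\|^2I$. By (7), $\|T\|^2/4\le\|A\|^2\le2\|T\|^2$, and hence

$$\tfrac12T^TT\preceq M\preceq T^TT+17\theta\|T\|^2I.$$

The substitution $x=x_0+M^{-1/2}x'$ preserves (6), with $T$ replaced by $TM^{-1/2}$. It changes the condition number $k$ of $T^TT$ to at most $2(1+17\theta k)=2+k/2$. After $J=\lceil2\log_2\chi\rceil$ such rounds, $k\le5$.

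Sample once more with $\theta=\gamma/30$, using $p=1/(3J+3)$ in every round. By (8), in the new variables $A^TF$ is $(\gamma\|T\|^2/10)$-strongly monotone and $2\|T\|^2$-Lipschitz. The unprojected iteration with step $c\gamma/\|A\|^2$ reduces the residual by the factor $\mu\varepsilon/\chi$ in $O(\log(\chi/\varepsilon))$ steps. Projecting onto $E$ in the original variables increases it by a factor of at most $\chi/\mu$. □

### 3.2. Arbitrary Condition Numbers

We first show that the halving routine is called a number of times independent of $\varepsilon$.

**Lemma 3.** *Assume $(C_1)$–$(C_3)$, and suppose that halving costs at most $H$ evaluations in expectation. Then Algorithm 2 solves the task with an expected number of evaluations at most*

$$Cn\kappa^2\log(2\kappa)(H+\kappa^2)+C\kappa^2\log(1/\varepsilon).$$

*For $m=n$ one may put $H=0$.*

**Proof.** The output is correct by (3). At an update, $\langle u,(B-A)d\rangle\ge\mu/2$ and $\|u\|\le1$, so

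$$\|\Pi(A+\mu ud^T/2)-B\|_F^2\le\|A-B\|_F^2-\mu^2/4.$$

Since $\|B\|_F^2\le n$, there are at most $4n\kappa^2$ updates.

Every stall causes an update. If $m=n$, the least singular value of $A$ is below $\mu/8$, so $\langle u,Ad\rangle\le\mu/8$. If $m>n$, then

$$\|z-x\|\ge\tfrac78\|F(x)\|,\qquad\|A^T(F(z)-F(x))\|\le\tfrac\mu4\|F(x)\|,$$

so $\langle u,Ad\rangle\le2\mu/7$. Each stall uses at most $\lceil\log_28\kappa\rceil$ halvings.

At an accepted step, $z-x=-\mu g/2$ and $\langle u,Ad\rangle>\mu/2$. Therefore

$$\|A^TF(z)\|^2\le\|g\|^2-2\|z-x\|^2+\|z-x\|^2=q^2\|g\|^2,\qquad q^2=1-\mu^2/4.$$

Also $\|F(z)\|\le\frac32\|F(x)\|\le12\kappa\|g\|$. Consequently, $j$ accepted steps with the same $A$ multiply the residual by at most $16\kappa q^j$. After $J$ accepted steps in total,

$$\|F(x)\|\le(16\kappa)^{4n\kappa^2+1}q^J\|F(x_0)\|.$$

Since $q\le e^{-\mu^2/8}$, the bound follows. □

The randomized halving routine rests on a dichotomy. If the residual is small relative to the distance from $x^*$, local descent is possible. If it is large, then every point moderately closer to $x^*$ has a smaller residual, and random search can find one.

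**Lemma 4.** *Assume $(C_1)$–$(C_3)$ and $\kappa\ge\sqrt2$. There is a randomized halving routine with $H\le(n\kappa)^C(\kappa^2-1)^{(n-1)/2}$.*

**Proof.** Put

$$a=(\kappa^2-1)^{-1/2},\quad\omega=\frac1{2n},\quad\xi=\mu^2\omega,\quad\varrho=\frac{\xi^2}{4n},$$

$$\sigma=\frac{\varrho^2}2,\quad K=\Big\lceil\frac n{2\varrho^2}\Big\rceil,\quad h=\frac\varrho{nK}.$$

We describe one round from a point $x$ with $F(x)\ne0$. Rescaling the variables and the values by the same factor, we may assume $\|F(x)\|=1$. The round performs the following two searches and keeps the point of least residual, with $x$ included among the candidates.

- *Local search.* Let $\phi(y)=\langle F(x),F(y)\rangle$ and $y_0=x$. For $0\le k<K$, draw $w_k$ uniformly from the unit sphere and set
$$y_{k+1}=y_k-h\,\frac n\sigma\big(\phi(y_k+\sigma w_k)-\phi(y_k)\big)w_k.$$
- *Global search.* Evaluate $F$ at $\lceil\kappa n^2a^{1-n}\rceil$ independent points $x+sw$, with $w$ uniform on the unit sphere and $s$ uniform on $[0,2\kappa]$.

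Let $r=\|x-x^*\|$, so that $1\le r\le\kappa$, and let $d=(x-x^*)/r$.

*Case 1: $1/r\le(1-\omega)a$.* The vector $u=F(x)/r$ belongs to $\mathcal C(d)$, and

$$\|u\|^2-\mu^2\le(1-\omega)^2(a^2-\mu^2)=\frac{(1-\omega)^2\mu^4}{1-\mu^2}.$$

By (4), $\langle F(x),u'\rangle\ge r\xi\ge\xi$ for all $u'\in\mathcal C(d)$. Thus the $1$-Lipschitz function $\phi$ has slope at least $\xi$ in direction $d$ everywhere.

Let $\phi_\sigma$ be the average of $\phi$ over balls of radius $\sigma$. Then $|\phi_\sigma-\phi|\le\sigma$ and $\|\nabla\phi_\sigma\|\ge\xi$. The divergence theorem gives

$$\nabla\phi_\sigma(y)=\frac n\sigma\,\mathbb E[\phi(y+\sigma w)w],$$

so $\nabla\phi_\sigma$ is $(n/\sigma)$-Lipschitz. The local search uses an unbiased estimate of this gradient, of norm at most $n$. As $h\le\xi^2\sigma/n^3$,

$$\mathbb E[\phi_\sigma(y_{k+1})\mid y_k]\le\phi_\sigma(y_k)-h\xi^2+\frac{n^3h^2}{2\sigma}\le\phi_\sigma(y_k)-\frac{h\xi^2}2.$$

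Summing gives $\mathbb E\phi(y_K)\le\phi(x)-2\varrho^2+2\sigma=\phi(x)-\varrho^2$. Since $\|y_K-x\|\le\varrho$,

$$\mathbb E\|F(y_K)\|^2=1+2\,\mathbb E[\phi(y_K)-\phi(x)]+\mathbb E\|F(y_K)-F(x)\|^2\le1-\varrho^2.$$

*Case 2: $1/r>(1-\omega)a$.* Define $\alpha\in(0,\pi/2)$ by $\sin\alpha=(1-2\omega)(1-\omega)a$. Suppose $\angle(w,-d)\le\alpha$, and put $s_0=-r\langle w,d\rangle\in[0,\kappa]$. Then

$$\|x+s_0w-x^*\|\le r\sin\alpha\le1-2\omega.$$

By (3), every $s\in[s_0,s_0+\omega]$ gives $\|F(x+sw)\|\le1-\omega$. By Lemma 1(3), one sample achieves this with probability at least

$$\frac\omega{2\kappa}\cdot\frac{\sin^{n-1}\alpha}{\pi n}\ge\frac{c\,a^{n-1}}{\kappa n^2}.$$

The global search therefore succeeds with probability bounded below by an absolute constant.

In both cases, a round multiplies the expected squared residual by at most $1-c\varrho^2$. By Markov's inequality, the residual has not been halved after $j$ rounds with probability at most $4(1-c\varrho^2)^j$. The expected number of rounds is thus at most $C\varrho^{-2}$, and each round costs at most $C(K+\kappa n^2a^{1-n})$ evaluations. □

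**Lemma 5.** *Assume $(C_1)$–$(C_3)$. There is a deterministic halving routine with $H\le Cne^{Cn\ell}$, where $\ell=\min\{\log^2\kappa,\log\kappa\}$.*

**Proof.** Put $v=\|F(x)\|>0$ and $\delta=1-\mu^2\le2\log\kappa$.

Suppose first that $648\delta^2>1$, so that $\kappa$ is bounded away from $1$. Evaluate $F$ on a $(v/2)$-net of the ball of radius $\kappa v$ about $x$. By (3), one of these at most $(1+4\kappa)^n\le e^{Cn\ell}$ points halves the residual.

Otherwise $\kappa\le2$. Let $k=\max\{1,\lceil648\delta^2n\rceil\}\le n$, and split the coordinates into $\lceil n/k\rceil$ blocks of size at most $k$. Let $\mathcal D$ be the union of $\frac12$-nets of the unit spheres of these blocks. Then $|\mathcal D|\le n5^k$, and considering the block of largest norm gives

$$\max_{d\in\mathcal D}|\langle z,d\rangle|\ge\sqrt{k/(8n)}\,\|z\|\qquad(z\in\mathbb R^n). \tag{9}$$

For $d\in\mathcal D$ compute

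$$c_d=\frac{\|F(x-vd)\|^2-\|F(x+vd)\|^2}{4v}.$$

Both query points are within $3v$ of $x^*$. Hence (3) implies $|c_d-\langle x^*-x,d\rangle|\le9\delta v/4$.

Choose any $x'$ with $|c_d-\langle x'-x,d\rangle|\le9\delta v/4$ for all $d\in\mathcal D$. Such a point exists, since $x^*$ qualifies. By (9) and $\sqrt{k/(8n)}\ge9\delta$, we get $\|F(x')\|\le\|x'-x^*\|\le v/2$. □

**Proof of the upper bounds in Theorem 1(b)–(d).** For (b), combine Lemmas 3 and 4 and stop at three times the expected cost. For (c), combine Lemmas 3 and 5. Part (d) is Lemma 3 with $H=0$. □

## 4. Worst-Case Test Problems

The problems below are used for proofs, and no numerical experiments are reported. We take $E=\mathbb R^n$, $x_0=0$ and $m=n+1$. Larger $m$ is covered by appending zero components. We do not normalize $L$ in this section.

Each problem depends on a unit vector $e$ and has solution $x^*=e$. Write $x=p+te$ with $p\perp e$, and let $\Delta$ denote the difference of a quantity at two points. Problems 1 and 2 use the isometric pairing

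$$B_e(p+te)=\Big(p+\frac t{\sqrt2}\,e,\ -\frac t{\sqrt2}\Big).$$

**Lemma 6.** *Let $\{F_e\}$ be solvable instances satisfying (2) with common constants. Suppose that $F_e$ agrees with a fixed map $F_0$ on an open set $U_e\ni0$, and that $\|F_0(x)\|>\|F_0(0)\|/2$ for all $x$. Suppose also that $\Pr\{x\notin U_e\}\le\pi_0$ for every $x$, when $e$ is uniform on the sphere. Then $Q_{\rm ran}+1\ge2/(3\pi_0)$, even if evaluations reveal germs.*

**Proof.** Fix the random choices of a method that uses $N$ evaluations, and run it on $F_0$. With probability at least $1-(N+1)\pi_0$ over $e$, its queries and its output all lie in $U_e$. In that case its run on $F_e$ is identical and fails. Now average over the random choices. □

### 4.1. Randomized Methods

**Problem 1** (a hidden fold). For $0<\beta\le1/4$, put $\iota=\beta^2/4$, $b=\beta/\sqrt{1-\beta^2}$ and $\nu(x)=\sqrt{\|x\|^2+\iota^2}$. Define

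$$\psi=\min\{\psi_1,\psi_2\},\qquad\psi_1=\beta\nu,\qquad\psi_2=b\sqrt{\|p\|^2+\iota^2(1-t)^2},$$

$$F_e(x)=\big(p+\min\{t,\psi\}\,e,\ \ 1-\max\{t,\psi\}\big).$$

**Lemma 7.** *Problem 1 satisfies $F_e(e)=0$ and (2) with $L/\mu\le\sqrt2\,e^{3\beta^2}$. It meets the hypotheses of Lemma 6 with $\pi_0=2e^{-n\beta^2/4}$.*

**Proof.** At $x=e$ we have $t=1$ and $\psi=0$, so $F_e(e)=0$. Squaring shows that

$$\psi_1\le\psi_2\iff t^2+\iota^2(2t-t^2)\le\beta^2\nu^2.$$

Moreover, $|\iota^2(2t-t^2)|\le(\iota+\iota^2)\nu^2\le\beta^2\nu^2/2$. Therefore

$$t^2<\tfrac12\beta^2\nu^2\ \Longrightarrow\ \psi_1<\psi_2,\qquad\qquad\psi_1\le\psi_2\ \Longrightarrow\ t^2\le\tfrac32\beta^2\nu^2. \tag{10}$$

The function $\psi$ is $b$-Lipschitz. Where $\psi_1$ is active, (10) gives $|\partial_t\psi_1|=\beta|t|/\nu\le\frac54\beta^2$. The function $\psi_2$ is $b\iota$-Lipschitz in $t$, and $b\iota\le\beta^2$. Integrating along lines parallel to $e$ gives

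$$|\Delta\psi|\le b\|\Delta p\|+\tfrac54\beta^2|\Delta t|. \tag{11}$$

Sorting two real numbers is a nonexpansive map of $\mathbb R^2$. Hence

$$\|\Delta F_e\|^2\le\|\Delta p\|^2+(\Delta t)^2+(\Delta\psi)^2\le(1+b^2)\|\Delta x\|^2,$$

and we may take $L=(1-\beta^2)^{-1/2}$.

The pairing does not see the fold, because the minimum and the maximum add up to $t+\psi$:

$$B_e^TF_e(x)=p+\frac{t+\psi-1}{\sqrt2}\,e.$$

Use (11), the inequality $b\|\Delta p\||\Delta t|\le\frac25\|\Delta p\|^2+\frac58b^2(\Delta t)^2$, and $b^2\le\frac{16}{15}\beta^2$. They give

$$\sqrt2\,\langle\Delta F_e,B_e\Delta x\rangle\ge\big(\sqrt2-\tfrac25\big)\|\Delta p\|^2+\big(1-\tfrac54\beta^2-\tfrac23\beta^2\big)(\Delta t)^2\ge(1-2\beta^2)\|\Delta x\|^2.$$

Thus $L/\mu\le\sqrt2\,(1-2\beta^2)^{-1}(1-\beta^2)^{-1/2}\le\sqrt2\,e^{3\beta^2}$.

Finally, let $U_e=\{x:t^2<\beta^2\nu^2/2\}$, an open set containing $0$. On $U_e$, (10) gives $\psi=\beta\nu>|t|$, so $F_e$ agrees with

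$$F_0(x)=(x,\ 1-\beta\nu(x)).$$

We have $\|F_0(0)\|\le1$, while $\|F_0(x)\|^2\ge(1+\beta^2)^{-1}-\iota^2>1/4$ for all $x$. If $x\notin U_e$, then $x\ne0$ and $|\langle e,x/\|x\|\rangle|\ge\beta/\sqrt2$. Lemma 1(3) gives the stated value of $\pi_0$. □

**Problem 2** (a hidden ball). For $0<\varrho<1$, let

$$F_e(x)=(x,1)-\max\{0,\ 1-\|x-e\|/\varrho\}\,(e,1).$$

Here $F_e(e)=0$. Since $B_e^T(e,1)=0$, condition (2) holds with $\mu=1/\sqrt2$ and $L=1+\sqrt2/\varrho$. Outside the closed ball of radius $\varrho$ about $e$, the map agrees with $F_0(x)=(x,1)$.

A point of that ball makes an angle of at most $\arcsin\varrho$ with $e$. So Lemma 6 applies with $\pi_0=\varrho^{n-1}/2$. Taking $\varrho=2/(\kappa-\sqrt2)$ gives

$$Q_{\rm ran}+1\ge\Big(\frac{\kappa-\sqrt2}2\Big)^{n-1}\qquad(\kappa>2+\sqrt2). \tag{12}$$

**Proof of the lower bound in Theorem 1(b).** The case $\kappa=\sqrt2$ is trivial. If $\sqrt2<\kappa\le6$, choose $\beta^2=\frac1{24}\log(\kappa/\sqrt2)\le\frac1{16}$. Lemmas 6 and 7 give

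$$Q_{\rm ran}+1\ge\tfrac13(\kappa/\sqrt2)^{n/96}.$$

If $\kappa\ge6$, then $(\kappa-\sqrt2)/2\ge\kappa^{1/3}$, and (12) gives $Q_{\rm ran}+1\ge\kappa^{n/6}$. □

### 4.2. Deterministic Methods

**Problem 3** (an unexplored direction). Let $\kappa>1$ and $\eta=(\kappa-1)/(\kappa+1)$. Consider a deterministic method that is given $L=1+\eta$ and $\mu=1-\eta$, and that uses $N$ evaluations, where $N+2\le e^{n\eta^2/16}$.

Run it on $F_0(x)=(x,1)$, and let $X$ consist of $0$, its queries and its output. By Lemma 1(3) and a union bound over pairs, there is a unit vector $e$ with

$$|\langle e,x-y\rangle|\le\tfrac\eta2\|x-y\|\qquad(x,y\in X). \tag{13}$$

In particular $e\notin X$. Define $\tau(x)=\langle e,x\rangle$ on $X$ and $\tau(e)=0$. For $x\in X$, (13) with $y=0$ gives $|t|\le\eta\|x\|/2$, and so

$$\|x-e\|\ge\|p\|\ge\tfrac{\sqrt3}2\|x\|.$$

Together with (13), this shows that $\tau$ is $(\eta/\sqrt2)$-Lipschitz on $X\cup\{e\}$. By McShane's theorem [20], a real Lipschitz function extends to $\mathbb R^n$ with the same constant. Using such an extension, set

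$$F(x)=B(x-e)+\tau(x)(e,1),\qquad B(p+te)=(p,-t).$$

**Proof of the lower bound in Theorem 1(c).** The case $\kappa=1$ is trivial. In Problem 3, $B$ is an isometry and the second term of $F$ is $\eta$-Lipschitz. Hence (2) holds with $L=1+\eta$ and $\mu=1-\eta$, and $F(e)=0$. On $X$,

$$F(x)=(p,1-t)+t(e,1)=F_0(x).$$

The method therefore runs on $F$ exactly as on $F_0$, and its output has residual at least $1=\|F(0)\|$. Thus $Q_{\rm det}+2>e^{n\eta^2/16}$.

For $\kappa\le6$ we have $\eta\ge c\log\kappa$, which gives the claim. For $\kappa\ge6$, use $Q_{\rm det}\ge Q_{\rm ran}\ge\kappa^{n/6}-1$. □

## 5. Conclusions

We have determined the evaluation complexity of solvable, Lipschitz, strongly monotone overdetermined equations with an unknown pairing, up to polynomial factors, absolute constants in the exponent, and an additive $O(\kappa^2\log(1/\varepsilon))$. For fixed $\kappa<\sqrt2$, a linear number of random evaluations reduces the problem to a square monotone system. For fixed $\kappa>\sqrt2$, one extra equation forces exponential cost in $n$, with or without derivatives. Deterministic derivative-free methods incur exponential cost for every fixed $\kappa>1$. In the upper bounds, the exponential cost is independent of the accuracy.

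The lower bounds apply a fortiori to merely monotone systems, and they use maps that are Lipschitz but not smooth. The upper bounds need strong monotonicity, exact function values and evaluations outside $E$. The exact base of the exponential remains open. For fixed $\kappa>2+\sqrt2$, (12) and Theorem 1(b) place the randomized base between $(\kappa-\sqrt2)/2$ and $\sqrt{\kappa^2-1}$.
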